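\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath, amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\one}{\mathbf{1}}
\newcommand{\Cons}{\mathcal{C}}
\newcommand{\RH}{\mathcal{RH}_\infty}
\newcommand{\Uref}{U_\mathrm{ref}}
\newcommand{\uref}{u_\mathrm{ref}}
\DeclareMathOperator{\re}{Re}

\title{\LARGE \bf A short proof of scalable stability for serial consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Serial consensus is a closed loop for networks of $n$th-order integrators,
formed as a product of $n$ first-order consensus systems. Hansson and Tegling
identified its poles and showed that, for any stable rational input, it reaches
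$n$th-order consensus if each of the $n$ directed graphs contains a spanning
tree. We give a short proof of this theorem in its full generality. If the
disagreement between the agents had an unstable pole, the product would map its
leading coefficient to a consensus vector. A maximum principle shows that no
factor can do so. The proof starts from the definition of a graph Laplacian and
assumes no result on first-order consensus. It needs neither a state-space
realization nor stability estimates, and it treats the input, the initial
condition and all time derivatives together.
\end{abstract}

\section{Introduction}
A network of single integrators reaches agreement under the protocol
$\dot x=-Lx$ whenever the graph of the Laplacian $L$ contains a directed
spanning tree~\cite{RenBeard}. For integrators of higher order~\cite{Ren2006},
connectivity is no longer enough. At order three and above, the conventional
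protocol with fixed gains becomes unstable along graph families whose algebraic
connectivity tends to zero~\cite{Scalefrag}. On growing directed cycles,
stability is lost already at order two~\cite{Studli}.

Hansson and Tegling~\cite{HT23} removed this obstacle with \emph{serial
consensus}. At order two, their closed loop is
\begin{equation}
  (sI+L_1)(sI+L_2)X(s)=\Uref(s).
  \label{eq:second}
\end{equation}
Their main theorem~\cite[Thm.~4]{HT23} says that a product of $n$ such factors,
driven by a stable rational input, achieves $n$th-order consensus provided that
each graph contains a spanning tree.

We know of two earlier proofs. The original one passes to an $nN$-dimensional
cascade realization, where $N$ is the number of agents. It triangularizes the
system matrix, replaces the input by an initial condition, constructs a Jordan
chain at zero, and converts agreement of the cascade states into agreement of
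the derivatives of $x$. The second proof~\cite[Prop.~4]{HT25}, given for the
unforced system, specializes a theorem on nonlinear and time-varying cascades.
It establishes an input-to-state stability estimate for each factor, propagates
consensus through the cascade by induction, and recovers the derivatives by a
further induction. Both proofs take the spectral theory of directed Laplacians
as known.

This paper gives a proof that dispenses with these steps. The idea can be seen
in~\eqref{eq:second}. Suppose that the differences $X_i-X_1$ have a pole
$\lambda$ with $\re\lambda\ge0$. Its leading coefficient is a vector $v$ whose
entries are not all equal. Since the input has no pole at $\lambda$, the
entries of $(\lambda I+L_1)(\lambda I+L_2)v$ \emph{are} all equal. But neither
factor can equalize the entries of a vector, as one sees by looking at two
entries that lie farthest apart.

The theorem, and the idea of treating one factor at a time, are due to Hansson
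and Tegling. Our tools are also familiar. Measuring disagreement relative to
one agent is standard, and pole criteria for agreement in the Laplace domain
appear, for example, in~\cite{Barkai}. Our only lemma is a reformulation of the
classical description of the Laplacian spectrum~\cite{RenBeard}. We prove it by
combining the diameter argument from the theory of ergodicity
coefficients~\cite{Seneta} with the use of connectivity known from diagonal
dominance~\cite{Taussky}. The contribution is the direct passage from this
lemma to the theorem.

Section~\ref{sec:setup} fixes the model. Section~\ref{sec:main} proves the
theorem, with the lemma proved in the appendix. Two examples follow in
Section~\ref{sec:examples}, and Section~\ref{sec:conclusion} concludes.

\section{Problem Setup}\label{sec:setup}
The model and the assumption below are those of~\cite{HT23}.

\subsection{Network model and definitions}
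A weighted directed graph on $\{1,\dots,N\}$ is given by weights
$w_{i,j}\ge0$, where $w_{i,j}>0$ means that there is an edge from $j$ to $i$.
Its Laplacian $L$ acts on $v\in\mathbb C^N$ by
\begin{equation}
  (Lv)_i=\sum_{l} w_{i,l}(v_i-v_l).
  \label{eq:laplacian}
\end{equation}
The graph contains a \emph{spanning tree} if every vertex can be reached along
a directed path from one fixed vertex, called a root. We write $\one$ for the
vector of ones and
\[
  \Cons=\{c\one : c\in\mathbb C\}
\]
for the subspace of \emph{consensus vectors}. By~\eqref{eq:laplacian},
$L\one=0$.

Laplace transforms are denoted by capital letters. A vector belongs to $\RH$ if
its entries are proper real rational functions without poles in $\re s\ge0$.
The order of a pole of a rational vector is its largest order among the
entries.

\subsection{Serial consensus}
\begin{definition}[Serial consensus system]
Let $L_1,\dots,L_n$ be Laplacians of weighted directed graphs on
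$\{1,\dots,N\}$, and set
\[
  P(s)=(sI+L_1)(sI+L_2)\cdots(sI+L_n).
\]
The serial consensus system of order $n\ge1$ is
\begin{equation}
  P(\mathrm d/\mathrm dt)\,x(t)=\uref(t).
  \label{eq:serial}
\end{equation}
\end{definition}
\vspace{1mm}

The \emph{poles} of~\eqref{eq:serial} are the roots of its characteristic
polynomial $\det P(s)$, which is monic of degree $nN$. They are also the poles
of the transfer matrix $P(s)^{-1}$, since this matrix is finite at $\lambda$
exactly when $P(\lambda)$ is invertible.

In the Laplace domain, \eqref{eq:serial} reads
\begin{equation}
  P(s)X(s)=\Uref(s)+R(s),
  \label{eq:laplace}
\end{equation}
where $R$ is a polynomial vector of degree less than $n$ that collects the
initial values. These are taken at $t=0^-$, so the input may contain an impulse
at $t=0$. If $\Uref\in\RH$, then $X$ is rational and strictly proper.

\begin{ass}[Spanning trees]\label{ass:tree}
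For each $k$, the graph of $L_k$ contains a spanning tree.
\end{ass}

The graphs and their roots may differ from factor to factor, and the $L_k$ need
not commute.

\subsection{Consensus and scalable stability}
\begin{definition}[$n$th-order consensus]
A solution $x$ achieves $n$th-order consensus if
$x_i^{(k)}(t)-x_j^{(k)}(t)\to0$ as $t\to\infty$, for all agents $i,j$ and all
$0\le k\le n-1$.
\end{definition}

Following~\cite{Scalefrag}, a design is called \emph{scalably stable} over a
family of networks if it achieves consensus on every member of the family.

\section{Main Results}\label{sec:main}
We first prove the theorem of Hansson and Tegling, and then record two further
consequences of the argument.

\begin{theorem}[{\cite[Thm.~4]{HT23}}]\label{thm:main}
Let Assumption~\ref{ass:tree} hold and let $\Uref\in\RH$. Then:
\begin{enumerate}
  \item[(i)] The poles of~\eqref{eq:serial} are the eigenvalues of
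  $-L_1,\dots,-L_n$, counted with multiplicity.
  \item[(ii)] For every initial condition, the solution of~\eqref{eq:serial}
  achieves $n$th-order consensus.
\end{enumerate}
\end{theorem}
\vspace{1mm}

The graphs enter through one lemma about a single factor. The appendix derives
it directly from~\eqref{eq:laplacian}.

\begin{lemma}\label{lem:factor}
Let $L$ be the Laplacian of a graph containing a spanning tree, and let
$\re\lambda\ge0$. If $v\in\mathbb C^N$ and $v\notin\Cons$, then
$(\lambda I+L)v\notin\Cons$.
\end{lemma}

With the lemma in hand, we prove Theorem~\ref{thm:main}.

\begin{proof}
(i) We have $\det P(s)=\prod_{k=1}^n\det(sI+L_k)$.

(ii) Let $Y=X-X_1\one$ be the disagreement with agent~$1$. Since
$P(s)\one=s^n\one$, equation~\eqref{eq:laplace} gives
\begin{equation}
  P(s)Y(s)-\Uref(s)-R(s)=-s^nX_1(s)\one\in\Cons.
  \label{eq:key}
\end{equation}
Suppose that $Y$ has a pole $\lambda$ of order $m\ge1$ with $\re\lambda\ge0$,
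and let
\[
  v=\lim_{s\to\lambda}(s-\lambda)^mY(s).
\]
Then $v\ne0$ and $v_1=0$, so $v\notin\Cons$. Multiply~\eqref{eq:key} by
$(s-\lambda)^m$ and let $s\to\lambda$. Neither $\Uref$ nor $R$ has a pole at
$\lambda$, and $\Cons$ is closed, so
\[
  (\lambda I+L_1)\cdots(\lambda I+L_n)v\in\Cons.
\]
This contradicts Lemma~\ref{lem:factor}, applied to each factor in turn.

Hence all poles of $Y$ have negative real part. By partial fractions, each
$x_i(t)-x_1(t)$ is, for $t>0$, a finite sum of terms $c\,t^re^{\mu t}$ with
$\re\mu<0$. Such a sum tends to zero together with all its derivatives.
\end{proof}

As $N$ was arbitrary, we also recover~\cite[Cor.~5]{HT23}.

\begin{corollary}
Serial consensus of any order is scalably stable over every family of networks
whose members satisfy Assumption~\ref{ass:tree}.
\end{corollary}

\begin{rem}
Under the hypotheses of Theorem~\ref{thm:main}, the last step of the proof
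shows that derivatives of every order reach agreement, and that they do so
exponentially fast. The rate may depend on the graphs and on the input.
\end{rem}

\begin{rem}
Part~(ii) extends to every locally integrable input with $\uref(t)\to0$. Let
$G$ be the transfer matrix from $\uref$ to $x-x_1\one$. The proof, with $R=0$
and $\Uref$ a constant unit vector, shows that each column of $G$ is stable.
Since $G(s)=O(|s|^{-n})$ at infinity, $s^kG(s)$ is stable and strictly proper
for $0\le k\le n-1$. It therefore maps inputs that tend to zero to outputs that
tend to zero. The response to the initial condition is covered by the theorem.
\end{rem}

\section{Examples}\label{sec:examples}
\subsection{Serial consensus on two opposing paths}
Let $n=2$ and $N\ge2$. Take $L_1$ from the path $1\to2\to\dots\to N$ and $L_2$
from the reversed path, both with unit weights. The two graphs have no common
root. The Laplacians do not commute, since the first row vanishes in $L_1L_2$
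but not in $L_2L_1$. Each is triangular, which gives
\[
  \det P(s)=s^2(s+1)^{2N-2}.
\]
For $\uref=0$, the poles of $X$ thus lie in $\{0,-1\}$, and the proof of
Theorem~\ref{thm:main} excludes $0$ as a pole of $Y$. Every difference
$x_i(t)-x_j(t)$ is therefore a polynomial times $e^{-t}$.

\subsection{Conventional consensus on a cycle}
To see where the product form matters, take the directed cycle on four vertices,
with $(Lv)_i=v_i-v_{i-1}$ and indices modulo~$4$. The conventional protocol
$\ddot x=-L\dot x-2Lx$ has the matrix polynomial $Q(s)=s^2I+(s+2)L$. It
satisfies $Q(s)\one=s^2\one$, so~\eqref{eq:key} still holds with $Q$ in place
of $P$. However, for $v=(1,-\mathbf i,-1,\mathbf i)^T$, where
$\mathbf i^2=-1$, we have $Lv=(1-\mathbf i)v$ and
\[
  Q(2\mathbf i)v=\bigl(-4+(2+2\mathbf i)(1-\mathbf i)\bigr)v=0.
\]
Accordingly, the solution $x(t)=\re(e^{2\mathbf it}v)$ oscillates without
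approaching consensus. The property in Lemma~\ref{lem:factor} is inherited by
products of first-order factors, but it can fail for other polynomials in $s$
and $L$.

\section{Conclusion}\label{sec:conclusion}
Under the spanning tree assumption, the stability of serial consensus rests on
two properties of a factor $sI+L$ in the closed right half plane. It maps the
consensus subspace into itself, and it maps the complement of that subspace
into the complement. Both properties pass to products, and together they
exclude unstable poles from the disagreement.

The argument uses linearity and time invariance, so it does not replace the
nonlinear and time-varying theory of~\cite{HT25}. The robustness theorems
of~\cite{HT23} are separate results that we have not revisited.

\appendix
It remains to prove Lemma~\ref{lem:factor}: if the graph of $L$ contains a
spanning tree, $\re\lambda\ge0$ and $v\notin\Cons$, then
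$z=(\lambda I+L)v$ is not in $\Cons$.

\begin{proof}
Number the vertices in order of their distance from a root, so that every $i>1$
has a parent $p<i$ with $w_{i,p}>0$. Among the pairs $i>j$ that maximize
$|v_i-v_j|$, choose one with $i$ as small as possible. Since $v\notin\Cons$, we
may multiply $v$ by a nonzero complex number to get $v_i-v_j=1$.
By~\eqref{eq:laplacian},
\begin{align*}
  z_i-z_j=\lambda&+\sum_l w_{i,l}\bigl(1-(v_l-v_j)\bigr)\\
                 &+\sum_l w_{j,l}\bigl(1-(v_i-v_l)\bigr).
\end{align*}
No two entries of $v$ are more than $1$ apart, so every term on the right has
nonnegative real part. For the parent $p$ of $i$ we have $p,j<i$, so
$|v_p-v_j|<1$ by the choice of $i$. The term $l=p$ of the first sum thus has
positive real part, and $z_i\ne z_j$.
\end{proof}

\end{document}
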